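# Contraction without Monotonicity in the Theory of Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This article examines what remains of the abstract theory of dynamic programming when monotonicity is removed. In the formulation of Denardo [4], each policy $\delta$ has an operator $H_\delta$, and maximization over decisions yields the functional equation $Av=v$. Two matters are left unsettled there. Under the contraction assumption alone, the solution $v^*$ can fall short of the optimal return, and its meaning is posed as an open question. Under the weaker $N$-stage contraction assumption, no power of $A$ need be a contraction, and both existence and uniqueness are obtained through monotonicity. Later treatments which pass from the separate operators $H_\delta$ to $A$, such as [1] and [13], keep monotonicity. It is generally lost, however, when values are interpolated with weights of both signs, or when one point's payoff is another's cost.

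We first interpret the solution. Under the $N$-stage contraction assumption, the policies whose returns solve the equation are exactly the equilibria of a game in which each point is a player. Under the contraction assumption with modulus $c$, the function $v^*$ is determined by the policy returns alone. In passing from $v^*$ to any policy, the largest gain is at most $c$ times the largest loss, and no other limit of returns has this property.

We then show that the equation has exactly one solution, without monotonicity, in three settings.

(i) The $N$-stage contraction assumption holds, and only $n<\infty$ points offer a choice. The distance from any $v$ to the solution is then at most $2(n+1)N/(1-c)$ times the distance from $v$ to $Av$. This constant is best possible to within a factor of 8.

(ii) The $N$-stage contraction assumption holds, the points are countable, the decision sets are finite, and each return has summable Lipschitz weights. Without summability there can be a continuum of solutions.

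(iii) Points and decisions are finite in number, and each $H_\delta^N$ is a contraction, but $H_\delta$ may have any finite modulus. Here the returns must have directional derivatives and limiting slopes at infinity, as piecewise affine functions do.

For finitely many points, (i) combines with a recent algorithm of OpenAI [11] to approximate the solution in polynomially many operations. The optimal return, in contrast, can require exponentially many.

For finite models with affine returns, uniqueness belongs to the theory of linear complementarity, where it follows from the signs of determinants [14], [18]. We know of no earlier version of (i)–(iii) for nonlinear returns. We do not obtain a polynomial algorithm in setting (iii), nor do we settle whether its regularity conditions can be dropped. The examples in §8 mark the limits of the theorems, and the results quoted from elsewhere are stated in the Appendix.

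**2. The model.** We use the notation of [4]. Each point $x$ of a set $\Omega$ has a nonempty decision set $D_x$, and a policy $\delta$ selects a decision $\delta_x\in D_x$ for each $x$. Let $V$ be the space of bounded real functions on $\Omega$, with the supremum norm and the metric $\rho(u,v)=\|u-v\|$. Given a real-valued return $h$, put

$$(H_\delta v)(x)=h(x,\delta_x,v),\qquad (Av)(x)=\sup_{d\in D_x}h(x,d,v).$$

These operators are assumed to map $V$ into $V$. The *modulus* of an operator is its least Lipschitz constant. A *solution* is a fixed point of $A$, and the *residual* of $v$ is $r(v)=\rho(Av,v)$. A decision $d\in D_x$ is *greedy* at $v$ if $h(x,d,v)=(Av)(x)$.

$N$-STAGE CONTRACTION ASSUMPTION. *There are $N\ge1$ and $c<1$ such that, for every $\delta$, the modulus of $H_\delta$ is at most $1$ and that of $H_\delta^N$ is at most $c$.*

The case $N=1$ is the *contraction assumption*. Monotonicity is never assumed. Set $L=N/(1-c)$.

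Under this assumption, the iterates of $H_\delta$ converge from every starting function to a unique fixed point $v_\delta$, the return of $\delta$. Since $\rho(v,v_\delta)\le N\rho(H_\delta v,v)+c\rho(v,v_\delta)$, we have

$$\rho(v,v_\delta)\le L\,\rho(H_\delta v,v).\tag{1}$$

Each $h(x,d,\cdot)$ has modulus at most 1, and hence so does $A$. The optimal return is $f=\sup_\delta v_\delta$.

The following boxes will take the place of order arguments. Given $u,w\in V$, let $\ell=\rho(u,w)$, and for $0\le t\le\ell$ let

$$B_t=\{v\in V:\rho(v,u)\le t,\ \rho(v,w)\le\ell-t\}.$$

Then $B_t=\{v:p_t\le v\le q_t\}$, where, point by point,

$$p_t=\max\{u-t,\ w-\ell+t\},\qquad q_t=\min\{u+t,\ w+\ell-t\}.$$

Because $|u-w|\le\ell$, we have $p_t\le q_t$. Thus $B_t$ is nonempty, closed and convex. By the triangle inequality,

$$\rho(v,u)=t\quad\text{for every }v\in B_t.\tag{2}$$

Such boxes are familiar from the fixed-point theory of the supremum norm [15], [16].

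**3. An interpretation of the solution.** With monotonicity, $H_\gamma w\le w$ implies $v_\gamma\le w$. Lemma 1 is the substitute for this implication. The set $\Omega$ is arbitrary in this section.

LEMMA 1. *Suppose the $N$-stage contraction assumption holds and $w\ne v_\gamma$. Let $S=\{x:(H_\gamma w)(x)\ne w(x)\}$. If $H_\gamma w\le w$, then*

$$\rho(w,v_\gamma)=\sup_{x\in S}\,[w(x)-v_\gamma(x)].$$

*If $H_\gamma w\ge w$, the same holds with $v_\gamma(x)-w(x)$ in the brackets.*

*Proof.* The two cases are symmetric, and we treat the first. The set $S$ is nonempty. Put $u=v_\gamma$, and suppose that the supremum is less than $\ell=\rho(u,w)$. It then equals $\ell-2t$ for some $t\in(0,\ell]$.

Let $v\in B_t$. Then $|H_\gamma v-u|\le t$, and

$$H_\gamma v\le H_\gamma w+\ell-t\le w+\ell-t.$$

Off $S$ we have $H_\gamma v\ge H_\gamma w-\ell+t=w-\ell+t$. On $S$ we have $H_\gamma v\ge u-t\ge w-\ell+t$, by the choice of $t$. Hence $H_\gamma$ maps $B_t$ into itself. Its iterates converge to $u$, so $u\in B_t$, contrary to (2). ∎

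Regard each point $x$ as a player who chooses $\delta_x$ and receives $v_\delta(x)$. Call $\delta$ an *equilibrium* if $v_\gamma(x)\le v_\delta(x)$ whenever $\gamma$ differs from $\delta$ only at $x$. The idea of treating one decision maker as several players is due to Strotz [17] and to Peleg and Yaari [12].

THEOREM 1. *Suppose the $N$-stage contraction assumption holds.*

(a) *If $w$ is a solution and $v_\gamma\ne w$, then $\rho(w,v_\gamma)$ is the supremum of $w(x)-v_\gamma(x)$ over the points $x$ for which $\gamma_x$ is not greedy at $w$.*

(b) *A policy is an equilibrium if and only if its return is a solution.*

(c) *If $N=1$, the unique solution $v^*$ satisfies*

$$\sup_x\,[v_\gamma(x)-v^*(x)]\le c\,\sup_x\,[v^*(x)-v_\gamma(x)]\quad\text{for every }\gamma.\tag{3}$$

*Moreover, $v^*$ is the only $w$ in the closure of the set of policy returns such that $\sup(v_\gamma-w)\le\sup(w-v_\gamma)$ for every $\gamma$.*

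*Proof.* Since $H_\gamma w\le Aw=w$, part (a) follows from Lemma 1.

For (b), let $\gamma$ differ from $\delta$ only at $x$. If $v_\delta$ is a solution, (a) shows that either $v_\gamma=v_\delta$ or $v_\gamma(x)<v_\delta(x)$. Suppose instead that $v_\delta$ is not a solution. Since $Av_\delta\ge v_\delta$, there are $x$ and $d$ with $h(x,d,v_\delta)>v_\delta(x)$. Take $\gamma_x=d$. The second case of Lemma 1, with $S=\{x\}$, gives $v_\gamma(x)-v_\delta(x)=\rho(v_\gamma,v_\delta)>0$.

For (c), the operator $A$ is a contraction and so has a unique fixed point $v^*$. By (1), $v^*$ is a limit of policy returns. Part (a) gives $\rho(v^*,v_\gamma)=\sup(v^*-v_\gamma)$, and

$$v_\gamma-v^*\le H_\gamma v_\gamma-H_\gamma v^*\le c\,\rho(v^*,v_\gamma).$$

This proves (3), and hence $v^*$ has the stated property. Let $w$ be another such limit of returns. Passing to limits in the two properties gives

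$$\rho(v^*,w)=\sup(v^*-w)\le\sup(w-v^*)\le c\,\rho(v^*,w).$$

Therefore $w=v^*$. ∎

Part (a) says that no coalition of points can profit by leaving an equilibrium. If the returns change at all, the largest change is matched by losses within the coalition. Part (c) identifies $v^*$ without reference to $h$: it prevails over every policy when largest gain is weighed against largest loss. With monotonicity there are no gains, and $v^*=f$.

**4. Finitely many decision points.** Call $x$ a *decision point* if $D_x$ has more than one element. The next lemma, which holds for every $\Omega$, is the main step. Its proof splices a policy that is good at $u$ to one that is good at $w$, according to a threshold on $u-w$.

LEMMA 2. *Suppose the $N$-stage contraction assumption holds. Let $u,w\in V$, $\ell=\rho(u,w)$ and $\epsilon=\max\{r(u),r(w)\}$. Let $I$ be an open subinterval of $(-\ell,\ell)$ which does not contain $u(x)-w(x)$ for any decision point $x$. Then $I$ has length at most $4L\epsilon$.*

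*Proof.* Fix $\epsilon'>\epsilon$, and choose policies $\alpha$ and $\beta$ with $H_\alpha u\ge u-\epsilon'$ and $H_\beta w\ge w-\epsilon'$. For $0\le t\le\ell$ define the policy $\delta^t$ by

$$\delta^t_x=\begin{cases}\alpha_x&\text{if }u(x)-w(x)\ge2t-\ell,\\ \beta_x&\text{otherwise.}\end{cases}$$

Write $H=H_{\delta^t}$, and let $v\in B_t$. In the first case $p_t(x)=u(x)-t$ and $(Hv)(x)\ge u(x)-\epsilon'-t$. In the second case $p_t(x)=w(x)-\ell+t$ and $(Hv)(x)\ge w(x)-\epsilon'-\ell+t$. In the other direction,

$$Hv\le Av\le\min\{Au+t,\ Aw+\ell-t\}.$$

Therefore

$$p_t-\epsilon'\le Hv\le q_t+\epsilon'\quad\text{for every }v\in B_t.\tag{4}$$

Let $\Pi$ truncate a function so that it lies between $p_t$ and $q_t$. Fix $v_0\in B_t$ and $0<\theta<1$. The map $v\mapsto(1-\theta)\Pi Hv+\theta v_0$ is a contraction of $B_t$ into itself. Its fixed point $v$ satisfies $\rho(\Pi Hv,v)\le2\theta\ell$, and hence, by (4), $\rho(Hv,v)\le\epsilon'+2\theta\ell$. Apply (1) and (2) and let $\theta\to0$. This gives

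$$|\rho(v_{\delta^t},u)-t|\le L\epsilon'.\tag{5}$$

If $2t-\ell$ and $2t'-\ell$ both lie in $I$, then $\delta^t=\delta^{t'}$, because $\alpha$ and $\beta$ agree off the decision points. So (5) gives $|t-t'|\le2L\epsilon'$. Thus $I$ has length at most $4L\epsilon'$, for every $\epsilon'>\epsilon$. ∎

THEOREM 2. *Suppose the $N$-stage contraction assumption holds and there are $n<\infty$ decision points. Put $K=2(n+1)L$. Then there is exactly one solution $v^*$, and*

$$\rho(v,v^*)\le K\,r(v)\quad\text{for every }v\in V.\tag{6}$$

*Every policy satisfies $\rho(v_\delta,v^*)\le L\rho(H_\delta v^*,v^*)$, so $v^*$ is a limit of policy returns. The equilibria are the policies all of whose decisions are greedy at $v^*$.*

*Proof.* The values of $u-w$ at the decision points cut $(-\ell,\ell)$ into at most $n+1$ intervals. Lemma 2 therefore gives

$$\rho(u,w)\le K\max\{r(u),r(w)\}.\tag{7}$$

This proves uniqueness, and it proves (6) once a solution is known to exist.

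Let $\theta=1/(2K+1)$. Given $v$, let $v'$ be the fixed point of the contraction

$$Gz=(1-\theta)Az+\theta v.\tag{8}$$

(This is Browder's approximation [2].) Then $Av'-v'=\theta(Av'-v)$ and $v'-v=(1-\theta)(Av'-v)$, so that

$$r(v')=\frac{\theta}{1-\theta}\,\rho(v',v)=\frac{\rho(v',v)}{2K}.$$

Also $\rho(v',v)\le(1-\theta)[\rho(v',v)+r(v)]$, which gives $r(v')\le r(v)$. Now (7) applies and yields

$$\rho(v',v)\le Kr(v),\qquad r(v')\le\tfrac12r(v).\tag{9}$$

Repeating the step from $v$ to $v'$ produces a Cauchy sequence whose limit is a solution. The remaining assertions follow from (1) and Theorem 1(b). ∎

The argument extends to games. Let $(Av)(x)=\sup_d\inf_e h(x,d,e,v)$, and suppose the assumption holds, with common $N$ and $c$, for the operator of every pair of policies. Choose $d$ as in Lemma 2. Then choose $e$ as an approximately best reply to $d$, at $u$ if $q_t(x)=u(x)+t$ and at $w$ otherwise. Inequality (4) holds again, and the pair chosen at a point changes at most twice as $t$ increases. If there are $n$ points at which either player has a choice, existence, uniqueness and (6) follow with $K=2(2n+1)L$.

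**5. Countably many points.** With infinitely many decision points, uniqueness can fail (Example 2). It is restored by the following condition. The condition holds when each return depends on finitely many values of $v$, or on finitely many expectations of $v$ under signed measures of finite variation.

SUMMABILITY ASSUMPTION. *For each $x$ and $d\in D_x$ there are weights $\mu(y)\ge0$ with $\sum_y\mu(y)<\infty$ such that, for all $u,v\in V$,*

$$|h(x,d,u)-h(x,d,v)|\le\sum_{y\in\Omega}\mu(y)\,|u(y)-v(y)|.$$

THEOREM 3. *Suppose $\Omega$ is countable, each $D_x$ is finite, and the $N$-stage contraction and summability assumptions hold. Then there is exactly one solution, and it is the return of an equilibrium.*

*Proof.* Suppose a bounded sequence $v_j$ converges pointwise to $v$. By dominated convergence and the finiteness of the decision sets, $Av_j$ converges pointwise to $Av$. A diagonal argument then shows that every bounded sequence with $r(v_j)\to0$ has a subsequence converging pointwise to a solution.

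The number $b=\sup_{x,d}|h(x,d,0)|$ is finite, since some policy maximizes $|h(x,d,0)|$ at every $x$. By (1), $\|v_\delta\|\le Lb$ for every $\delta$. Let $v_\theta$ be the fixed point of $(1-\theta)A$, so that $r(v_\theta)=\theta\|v_\theta\|/(1-\theta)$. Applying (1) to a policy that is greedy at $v_\theta$ gives

$$\|v_\theta\|\le Lb+L\,r(v_\theta).$$

Hence $\|v_\theta\|\le2Lb$ for $\theta\le1/(2L+1)$, and $r(v_\theta)\to0$ as $\theta\to0$. A solution therefore exists. Any policy that is greedy at it is an equilibrium, by Theorem 1(b).

Now let $u$ and $w$ be solutions with $\ell=\rho(u,w)>0$. The operator $A$ maps $B_{\ell/2}$ into itself. For fixed $v_0\in B_{\ell/2}$, the fixed points of $(1-\theta)A+\theta v_0$ lie in this box, and their residuals tend to zero with $\theta$. So the box contains a solution. Repeated bisection and completion produce solutions $u_t$, $0\le t\le\ell$, with

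$$u_0=u,\qquad u_\ell=w,\qquad\rho(u_s,u_t)\le|s-t|.$$

The functions $s\mapsto u_s(x)$ and $s\mapsto h(x,d,u_s)$ are Lipschitz and countable in number. At almost every $t\in(0,\ell)$ they are all differentiable. Fix such a $t$, let $\delta$ be greedy at $u_t$, and write $H=H_\delta$. Then $Hu_t=u_t$. Put

$$e_j(s)=H^{j+1}u_s-H^ju_s,\qquad j=0,1,\dots.$$

Since $H$ has modulus at most 1, $\|e_j(s)\|\le\|e_0(s)\|\le2|s-t|$.

For each $x$, the function $s\mapsto e_0(s)(x)$ is nonpositive and vanishes at $t$. Its derivative at $t$ is therefore zero, so $e_0(s)(x)=o(|s-t|)$. Summability gives

$$|e_{j+1}(s)(x)|\le\sum_y\mu(y)\,|e_j(s)(y)|.$$

By induction and dominated convergence, $e_j(s)(x)=o(|s-t|)$ for every $j$ and $x$. Consequently, for each fixed $k$,

$$|u_s(x)-u_t(x)|\le|(H^{kN}u_s)(x)-u_t(x)|+o(|s-t|)\le c^k|s-t|+o(|s-t|).$$

Since $k$ is arbitrary, the derivative of $s\mapsto u_s(x)$ vanishes at $t$. This holds for almost every $t$, so $u(x)=w(x)$ for every $x$, a contradiction. ∎

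**6. Moduli greater than one.** It is observed in [4] that, under monotonicity, the modulus of $H_\delta$ may exceed 1. We now relax both conditions at once, for finite models.

REGULARITY ASSUMPTION. *Each $h(x,d,\cdot)$ is Lipschitz, and for all $v,z\in V$ the following limits exist:*

$$\lim_{\tau\downarrow0}\frac{h(x,d,v+\tau z)-h(x,d,v)}{\tau},\qquad\lim_{\tau\to\infty}\frac{h(x,d,\tau z)}{\tau}.$$

Continuous piecewise affine returns with finitely many pieces are regular. An instance is a finite Markov decision model in which the continuation values first pass through a continuous piecewise affine fitting operator. The proof below counts solutions by their indices, as Dierker [5] counted economic equilibria.

THEOREM 4. *Suppose $\Omega$ and the decision sets are finite and the regularity assumption holds. Suppose also that $H_\delta^N$ has modulus at most $c<1$ for every $\delta$. Then there is exactly one solution, and it is the return of a policy.*

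*Proof.* The operator $A$ is continuous. Each solution is the unique fixed point of some $H_\delta$, so the solutions are finite in number.

Let $p$ be a solution. We claim that, for all sufficiently small $z\ne0$,

$$z\ne s\,[A(p+z)-p]\quad\text{for }0\le s\le1.\tag{10}$$

Otherwise equality holds for some $s_j$ and some nonzero $z_j\to0$. Passing to a subsequence, we may assume that $s_j\to s$, that $z_j/\|z_j\|\to z$, and that $A(p+z_j)=H(p+z_j)$ for one policy operator $H$. By continuity, $Hp=p$.

Let $H'y$ be the derivative of $H$ at $p$ in the direction $y$. The map $H'$ is positively homogeneous. Since $H$ is Lipschitz,

$$[H(p+\tau y')-p]/\tau\to H'y\quad\text{as }\tau\downarrow0\text{ and }y'\to y.\tag{11}$$

Thus $z=sH'z$. As $\|z\|=1$, it follows that $s>0$ and $H'z=z/s$. Applying (11) $N$ times gives

$$[H^N(p+\tau z)-p]/\tau\to z/s^N.$$

The left side has norm at most $c$, and the right side has norm at least 1. This contradiction proves (10).

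In the same way,

$$v\ne sAv\quad\text{for }0\le s\le1\text{ and all sufficiently large }\|v\|.\tag{12}$$

Indeed, put $H^\infty y=\lim_{\tau\to\infty}H(\tau y)/\tau$. This map is positively homogeneous, and $H(\tau y')/\tau\to H^\infty y$ as $\tau\to\infty$ and $y'\to y$. A failure of (12) would give a policy operator $H$, a unit vector $z$ and an $s\in(0,1]$ with $H^\infty z=z/s$. Then $H^N(\tau z)/\tau\to z/s^N$, whereas $\rho(H^N(\tau z),H^N0)\le c\tau$.

By (12) and homotopy invariance, $I-A$ has degree 1 on a large ball. By (10), it has degree 1 on a small ball about each solution. Additivity of the degree shows that the number of solutions is 1. ∎

**7. Optimization schemes.** Suppose $\Omega$ has $k$ points, the $N$-stage contraction assumption holds, and $L$ is known. Plain successive approximations can cycle (Example 3), but the step (8) can be used instead. Starting from $v$, about $(2K+1)\ln(8K)$ applications of $G$ come within $r(v)/8$ of $v'$. By (9), they reduce the residual by a factor of $3/4$.

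The next theorem makes the dependence on $L$ polylogarithmic. Its speed comes from the algorithm quoted in the Appendix, which guarantees only a small residual. Inequality (6) converts this into closeness to $v^*$. Part (b) adapts the elimination argument of Ye [19] and of Hansen, Miltersen and Zwick [8].

THEOREM 5. *Under the conditions just stated, the following hold.*

(a) *A function within $\epsilon$ of $v^*$ can be found with a number of evaluations of $A$ and arithmetic operations polynomial in $k$, $\log(2L)$ and $\log(2+r(0)/\epsilon)$.*

(b) *If there are $T<\infty$ decisions in all, an equilibrium can be found with at most $T-k+1$ exact evaluations of policy returns. The number of further evaluations of $h$ and arithmetic operations is polynomial in $T$ and $\log(2L)$.*

*Proof.* Suppose $r(v)\le R$, where $R>0$. The operator $G$ of (8) maps the ball of radius $R/\theta$ about $v$ into itself, since $(1-\theta)(R/\theta+R)\le R/\theta$. Rescale this ball to the unit cube and apply the quoted algorithm with accuracy $\theta^2/8$. In a number of operations polynomial in $k$ and $\log K$, it yields $z$ with $\rho(Gz,z)\le\theta R/8$. Then $\rho(z,v')\le R/8$, and (9) gives $r(z)\le3R/4$. Repetition and (6) prove (a).

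For (b), keep at each point a list of decisions, initially all of them. Choose a policy $\delta$ from the lists and compute $\epsilon=r(v_\delta)$. If $\epsilon=0$, stop; $\delta$ is an equilibrium. Otherwise, starting from $v_\delta$, take $O(\log(KL))$ of the above steps to find $u$ with $\rho(u,v^*)\le\epsilon/(10L)$. Delete every decision for which

$$h(x,d,u)<u(x)-\epsilon/(4L).$$

A decision that is greedy at $v^*$ satisfies $h(x,d,u)\ge u(x)-\epsilon/(5L)$, so it is never deleted. On the other hand, $\rho(v_\delta,v^*)\ge\epsilon/2$, because $A$ has modulus at most 1. By (1) and $H_\delta v^*\le v^*$, some $x$ satisfies $h(x,\delta_x,v^*)\le v^*(x)-\epsilon/(2L)$. For this $x$,

$$h(x,\delta_x,u)\le u(x)-3\epsilon/(10L),$$

and $\delta_x$ is deleted. Every round but the last thus deletes a decision, and at least $k$ decisions remain. ∎

**8. Examples.** The first two examples share a construction. Let $J\subset[0,1]$ contain 0 and 1, and let $e\ge0$. The set $\Omega$ consists of $J$ and two further points. Write $v=(t,y,(a_j)_{j\in J})$. The point 0 has the single decision $+$, the point 1 has the single decision $-$, and the other points of $J$ have both. The return at $j$ is $\pm(t-j)$. The return in the coordinate $y$ is $t$, and the return in the coordinate $t$ is

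$$\tfrac13\Big[y+\inf_j(j+a_j)+\sup_j(j-a_j)\Big]-e.$$

All these returns have modulus at most 1.

Given a policy, let $j_+$ be the supremum of the points choosing $+$, and let $j_-$ be the infimum of those choosing $-$. Two applications of $H_\delta$ replace $t$ by

$$g(t)=\tfrac13\big[t+\min(t,2j_--t)+\max(t,2j_+-t)\big]-e.$$

If $j_+<j_-$, then $g(t)=t-e$ on $[j_+,j_-]$. Everywhere else $g$ has slope $\pm\frac13$. The new $t$ depends only on the old $(y,a)$, and the new $(y,a)$ only on the old $t$. Hence the modulus of $H_\delta^{2i+1}$ is at most that of $g^i$.

For $0\le t\le1$ let $v(t)=(t,t,(|t-j|)_{j\in J})$. At $v(t)$ both the infimum and the supremum above equal $t$. Therefore $r(v(t))=e$.

*Example 1* (The Constant in Theorem 2). Let $J=\{i/(n+1):0\le i\le n+1\}$, and let $e=1/(m(n+1))$ for an integer $m\ge8$. There are $n$ decision points.

If $j_+<j_-$, the interval between them has length $me$. No orbit of $g$ has $m+2$ consecutive terms in it. By the chain rule, $g^{m+2}$ has modulus at most $\frac13$. So the assumption holds with $N=2m+5$ and $c=\frac13$, and $L\le4m$.

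Direct substitution shows that the solution has $t=-3e/2$. Hence

$$\rho(v(1),v^*)>1=(n+1)m\,r(v(1))\ge\tfrac18K\,r(v(1)).$$

Thus the factor $n$ in (6), which is absent under monotonicity, cannot be avoided. The disjoint union of these models over all $n$, with $m$ fixed, satisfies the hypotheses of Theorem 3 and obeys no inequality of the form (6).

*Example 2* (A Continuum of Solutions). Let $J$ be the rationals in $[0,1]$, and let $e=0$. Since $J$ is dense, $j_+\ge j_-$ for every policy. So $g$ has modulus $\frac13$, and the assumption holds with $N=3$ and $c=\frac13$. Yet every $v(t)$ is a solution. Here $\Omega$ is countable and no point has more than two decisions; of the hypotheses of Theorem 3, only summability fails.

*Example 3* (Cycling of Successive Approximations). Let $\Omega=\{1,2\}$ and $h(1,\pm,v)=\pm v_2$. Let the return at 2 be $-v_2$ truncated to $[-v_1^+,v_1^+]$, where $v_1^+=\max(v_1,0)$.

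Fix the decision $\sigma=\pm$, and let $z_0,z_1,\dots$ be the second coordinates along an orbit. If $z_3\ne0$, then $z_2\ne0$, and both $\sigma z_1$ and $\sigma z_0$ are positive. This is impossible, since $z_0z_1\le0$. Hence $H_\delta^4=0$ for both policies, and the unique solution is 0. Nevertheless $A$ interchanges $(1,1)$ and $(1,-1)$.

*Example 4* (The Optimal Return). Let $\Omega=\{0,1,\dots,n\}$ and $h(i,\pm,v)=\pm1$ for $i\ge1$. For a hidden $s\in\{-1,1\}^n$, let the return at 0 be

$$\tfrac12\max\Big\{0,\ 1-\max_{i\ge1}|v_i-s_i|\Big\}.$$

The contraction assumption holds with $c=\frac12$, and $f(0)=\frac12$. If the return at 0 is replaced by zero, then $f(0)=0$. An evaluation of $h$, or of a policy return, distinguishes the latter model from at most one choice of $s$. So any deterministic method that approximates $f$ to within less than $\frac14$ needs $2^n$ evaluations in the worst case.

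*Example 5* (Linear Complementarity). Let $M$ be a $k\times k$ integer matrix with positive principal minors and entries of absolute value at most $a$. Let $b$ be an integer vector, and let $0<\eta\le1$. Following the scaling of Fisher and Fuller [7], put $\beta=2^kk!\,a^k$ and $\kappa=1/(5\beta^2)$. Give the point $i$ the two returns

$$v_i-\eta\kappa^iv_i,\qquad v_i-\eta\kappa^i(Mv+b)_i.$$

Then $Av=v$ is the complementarity problem $\min(v,Mv+b)=0$.

The linear part of $H_\delta$ is $I-\eta Q$, where row $i$ of $Q$ is $\kappa^i$ times row $i$ of $I$ or of $M$. Since $\|Q\|\le1$, the modulus of $H_\delta$ is at most $1+\eta$. The sum $E_j$ of the principal minors of $Q$ of order $j$ satisfies

$$\kappa^{j(j+1)/2}\le E_j\le\beta\kappa^{j(j+1)/2}.$$

Hence $E_j^2>4E_{j-1}E_{j+1}$. By Kurtz's criterion, applied to $\det(zI+Q)$, the eigenvalues of $Q$ are real and positive. They are at most 1 and have product $E_k$, so each is at least $\kappa^{k^2}$. Schur's triangular form now gives

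$$\|(I-\eta Q)^N\|\le k^{3/2}(2N\sqrt k)^k\,(1-\eta\kappa^{k^2})^{N-k}.$$

This is at most $\frac12$ for an $N$ whose logarithm is polynomial in $k$, $\log(2a)$ and $\log(2/\eta)$.

Theorem 4 thus contains the classical unique solvability of this problem [14]. Moreover, an extension of Theorem 5(a) to modulus $1+\eta$, for any fixed $\eta>0$, would solve the problem in polynomially many operations. We know of no algorithm that does so.

**Appendix.** Three results are quoted in the text.

*Degree* [3]. Let $F$ be a continuous map from the closure of a bounded open set $U\subset\mathbb R^k$ into $\mathbb R^k$, with no zero on the boundary of $U$. It has an integer degree, which is unchanged by homotopies having no zero on the boundary. The degree of $v\mapsto v-p$ is 1 if $p\in U$. If $F$ has finitely many zeros, its degree is the sum of its degrees on small disjoint balls about them; in particular, it is 0 if there are none.

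*Approximate fixed points* (OpenAI [11]; see Fearnley [6], and [10, Lemma 4] for this form). Let $G$ map $[-1,1]^k$ into itself with modulus at most 1 in the supremum norm. Given an oracle for $G$, a deterministic algorithm finds $z$ with $\rho(Gz,z)\le2^{-q}$ in time polynomial in $k$ and $q$.

*Real roots* (Kurtz [9]). If $E_0,\dots,E_k$ are positive and $E_j^2>4E_{j-1}E_{j+1}$ for $0<j<k$, then all roots of $\sum_jE_jz^{k-j}$ are real.
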